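# A Short Proof of Geometric Convergence of Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarovskii, Rudolf and Sprungk (2021) proved that elliptical slice sampling is geometrically ergodic under a local boundedness condition and a tail condition on the likelihood. We give a short, self-contained proof under the same assumptions and with the same dependence on the initial state. It uses no ergodic theorem and no coupling. The drift estimate comes from the triangle inequality. A local lower bound of the kernel by the posterior itself then shows directly that one step contracts centered functions. The argument also applies to logistic regression, without modifying the sampler.

## 1. Introduction

Many Bayesian models combine a non-degenerate Gaussian prior $\mu_0=\mathcal N(0,C)$ on $\mathbb R^d$ with a measurable likelihood $\varrho\colon\mathbb R^d\to(0,\infty)$. Inference then requires samples from the posterior

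$$
\mu(\mathrm dx)=\frac{\varrho(x)}{Z}\,\mu_0(\mathrm dx),\qquad Z:=\int_{\mathbb R^d}\varrho\,\mathrm d\mu_0 .
$$

The elliptical slice sampler of Murray, Adams and MacKay (2010) is a tuning-free Markov chain method for this task. It runs the shrinkage procedure of Neal (2003) on a random ellipse through the current state.

Its geometric ergodicity was established by Natarovskii, Rudolf and Sprungk (2021). They bound the probability of a move towards the origin by analyzing a trigonometric inequality with random coefficients. They turn this bound into a Lyapunov condition through an abstract proposition modeled on Hairer, Stuart and Vollmer (2014), and they show that compact sets are small. The conclusion then comes from Harris' theorem in the form of Hairer and Mattingly (2011). Marco and Tokdar (2026) likewise verify drift and minorization conditions for an adaptive generalization of the sampler. Short proofs of Harris' theorem itself, in terms of signed measures, are given by Cañizo and Mischler (2021).

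We remove the two substantial steps of the original proof.

- **The trigonometric analysis.** There is no need to determine which angles lead towards the origin. Angles near a quarter turn do, by the triangle inequality.
- **Harris' theorem.** On a large ball, the kernel dominates a multiple of the restriction of $\mu$ to that ball. A centered function has almost zero integral against this restriction. This gives a contraction at each single state, without comparing two starting points or decomposing a signed measure.

Some ideas are retained from earlier work. The Lyapunov function $\|x\|$ and the use of the first proposal for lower bounds are due to Natarovskii et al. (2021), and our Lemma 3.2 is a variant of their small set lemma. Tuning a weighted supremum norm so that one step contracts is the idea of Hairer and Mattingly (2011). No result of these papers is assumed.

Section 2 states the algorithm and the theorem, Section 3 contains the proof, and Section 4 treats further examples. The known stationarity of $\mu$, which the original proof cites, is proved in the supplementary material.

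## 2. Convergence of Elliptical Slice Sampling

We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ around the origin, and $\mathcal U[a,b]$ for the uniform distribution on $[a,b]$. All sets and functions are Borel measurable, and $\mu(f):=\int f\,\mathrm d\mu$.

### 2.1. Transition Mechanism

Put

$$
p(x,w,\theta):=\cos(\theta)\,x+\sin(\theta)\,w,\qquad G_t:=\{y\in\mathbb R^d:\varrho(y)\ge t\}.
$$

**Algorithm 1** (one transition from $x$ to $Y_x$).

1. Draw $W\sim\mu_0$, $T\sim\mathcal U[0,\varrho(x)]$ and $\Theta\sim\mathcal U[0,2\pi]$ independently. Start with the angle $\theta=\Theta$ and the bracket $[\Theta-2\pi,\Theta]$.
2. While $p(x,W,\theta)\notin G_T$, replace the left endpoint of the bracket by $\theta$ if $\theta<0$, and the right endpoint otherwise. Then redraw $\theta$ uniformly from the bracket.
3. Return $Y_x:=p(x,W,\theta)$.

If the loop never ends, we set $Y_x:=x$. This convention matters only for irregular $\varrho$; see Hasenpflug, Telezhnikov and Rudolf (2025) for a discussion of termination.

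The transition kernel is $E(x,A):=\mathbb P(Y_x\in A)$. We write $Ef(x):=\mathbb E f(Y_x)$ and denote the $n$-step kernel by $E^n$. With the *first proposal* $P_x:=p(x,W,\Theta)$, we need only three properties of the algorithm:

$$
\|Y_x\|\le\|x\|+\|W\|, \tag{1}
$$

$$
Y_x=P_x\quad\text{whenever }\varrho(P_x)\ge T, \tag{2}
$$

$$
\mu(Ef)=\mu(f)\quad\text{for every $\mu$-integrable }f. \tag{3}
$$

The first two are immediate. The third is the stationarity of $\mu$ (Murray et al., 2010), proved in Section A.

### 2.2. Main Result

The hypothesis is that of Natarovskii et al. (2021).

**Assumption 2.1.**

1. On every compact set, $\varrho$ is bounded away from $0$ and $\infty$.
2. There are $\alpha>0$ and $R>0$ such that $B_{\alpha\|x\|}\subseteq G_{\varrho(x)}$ whenever $\|x\|>R$.

For probability measures $\pi,\nu$ let $\|\pi-\nu\|_{\rm tv}:=\sup_{|h|\le1}|\pi(h)-\nu(h)|$.

**Theorem 2.2.** *Under Assumption 2.1 there is a $\gamma\in(0,1)$ such that*

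$$
\|E^n(x,\cdot)-\mu\|_{\rm tv}\le 2\,(1+\|x\|)\,\gamma^n\qquad\text{for all }n\in\mathbb N,\ x\in\mathbb R^d. \tag{4}
$$

**Remark 2.3.** This is Theorem 2.2 of Natarovskii et al. (2021), with $2$ in place of an unspecified constant. As in that paper, $\gamma$ may depend on $\varrho$, $C$ and $d$.

## 3. Detailed Analysis

Assumption 2.1 is in force throughout this section. For $\|x\|>R$ its second part gives $\varrho(x)\le\varrho(0)$, so by its first part

$$
M:=\sup\varrho<\infty .
$$

In particular, $Z<\infty$ and $\mu$ has a finite first moment. We also set $m:=\mathbb E\|W\|\in(0,\infty)$.

### 3.1. Strategy of Proof

We shall find $a\ge1$ and $\gamma\in(0,1)$ such that, with $V(x):=a+\|x\|$,

$$
\mu(f)=0\ \text{ and }\ |f|\le V\qquad\Longrightarrow\qquad |Ef|\le\gamma V. \tag{5}
$$

The theorem follows by iteration. By (1), one step increases $V$ by at most $m$ on average. Outside a large ball, the drift towards the origin outweighs this increase. Inside the ball, the cancellation coming from $\mu(f)=0$ outweighs it once $a$ is large.

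### 3.2. Lyapunov Function

**Lemma 3.1.** *There is a $q\in(0,1)$ such that $\mathbb E\|Y_x\|\le(1-q)\|x\|+m$ whenever $\|x\|>R$.*

*Proof.* Decreasing $\alpha$ preserves the assumption, so let $\alpha\le1/2$. The event

$$
H:=\{|\cos\Theta|\le\alpha/2,\ \|W\|\le\alpha R/2\}
$$

has a positive probability that does not depend on $x$. Let $\|x\|>R$. On $H$ the triangle inequality gives $\|P_x\|\le\alpha\|x\|$. Hence $\varrho(P_x)\ge\varrho(x)\ge T$, and $Y_x=P_x$ by (2). Using (1) outside $H$, we obtain

$$
\|Y_x\|\le\big(1-\tfrac12\mathbf 1_H\big)\|x\|+\|W\|. \tag{6}
$$

Take expectations and put $q:=\mathbb P(H)/2$. ∎

### 3.3. Small Set

**Lemma 3.2.** *For every $r>0$ there is an $\varepsilon>0$ such that $Eg(x)\ge\varepsilon\int_{B_r}g\,\mathrm d\mu$ for all $x\in B_r$ and all $g\ge0$.*

*Proof.* With probability $1/8$, the angle $\Theta$ lies in $J:=[\pi/4,\pi/2]$. Given $\Theta=\theta\in J$, the law of $P_x$ is $\mathcal N(\cos(\theta)x,\sin^2(\theta)C)$. Its density with respect to $\mu_0$ at $y$ is positive and continuous in $(x,y,\theta)$, hence at least some $c>0$ on the compact set $B_r\times B_r\times J$. A first proposal $y$ is accepted with probability $\min\{1,\varrho(y)/\varrho(x)\}\ge\varrho(y)/M$. Thus, by (2),

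$$
Eg(x)\ge\frac c8\int_{B_r}g\,\frac{\varrho}{M}\,\mathrm d\mu_0=\frac{cZ}{8M}\int_{B_r}g\,\mathrm d\mu .\qquad∎
$$

### 3.4. Proof of Theorem 2.2

Choose $r\ge\max\{R,2m/q\}$ so large that

$$
\int_{B_r^c}(1+\|y\|)\,\mu(\mathrm dy)\le\frac14. \tag{7}
$$

Take $\varepsilon$ from Lemma 3.2 and set

$$
a:=\max\Big\{1,\frac{4m}{\varepsilon}\Big\},\qquad \gamma:=1-\frac m{a+r}\in(0,1).
$$

To prove (5), suppose that $\mu(f)=0$ and $|f|\le V$.

*Let $\|x\|>r$.* Then $q\|x\|-m\ge m\|x\|/r$ and $V(x)\le(a+r)\|x\|/r$. Lemma 3.1 therefore gives

$$
|Ef(x)|\le EV(x)\le V(x)-\frac{m\|x\|}{r}\le\gamma V(x).
$$

*Let $\|x\|\le r$.* Both functions $g=V\pm f$ satisfy $\mu(g)=\mu(V)\ge a$ and $0\le g(y)\le2a(1+\|y\|)$. So (7) implies $\int_{B_r}g\,\mathrm d\mu\ge a/2$, and Lemma 3.2 yields

$$
EV(x)\pm Ef(x)\ge\frac{\varepsilon a}{2}\ge2m .
$$

Together with (1) and $V(x)\le a+r$, this gives

$$
|Ef(x)|\le EV(x)-2m\le V(x)-m\le\gamma V(x).
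$$

This proves (5). By (3), the function $Ef/\gamma$ again satisfies the hypotheses of (5), so $|E^nf|\le\gamma^nV$ for all $n$. Given $|h|\le1$, apply this to $f:=\frac a2(h-\mu(h))$ to get

$$
|E^nh(x)-\mu(h)|\le\frac2a\,V(x)\,\gamma^n\le2(1+\|x\|)\gamma^n .
$$

Taking the supremum over $h$ gives (4). ∎

## 4. Illustrative Examples

The tail condition was used only to bound $\varrho$ and to obtain (6). A different event $H$ covers some likelihoods that violate it.

**Proposition 4.1.** *Let $\varrho$ be bounded above, bounded away from $0$ on compact sets, and have convex level sets $G_t$. Then (4) holds for some $\gamma\in(0,1)$.*

*Proof.* Put $M:=\sup\varrho$ and $b:=\inf_{B_1}\varrho>0$. The event

$$
H:=\{0\le\cos\Theta\le1/2,\ \|W\|\le1/2,\ T\le b\varrho(x)/M\}
$$

has a positive probability that does not depend on $x$. On $H$, the point $P_x$ is a convex combination of $x$ and $\sin(\Theta)W/(1-\cos\Theta)\in B_1$. Both points lie in $G_T$, because $T\le\min\{\varrho(x),b\}$. Thus on $H$ we have $Y_x=P_x$ and $\|Y_x\|\le\|x\|/2+\|W\|$.

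Consequently (6) holds for every $x$, and the conclusion of Lemma 3.1 holds with any $R>0$. Sections 3.3 and 3.4 apply unchanged. ∎

**Example 4.2** (Logistic regression). For $\xi_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$, the likelihood

$$
\varrho(x)=\prod_{i=1}^N\big(1+\exp(-y_i\,x^T\xi_i)\big)^{-1}
$$

is continuous and log-concave with values in $(0,1)$, so Proposition 4.1 applies. Assumption 2.1 can fail here. Natarovskii et al. (2021, Section 4.4) restore it by moving part of the prior into the likelihood, which changes the algorithm. Proposition 4.1 shows that the unmodified sampler is already geometrically ergodic.

## 5. Conclusion

Geometric ergodicity of elliptical slice sampling follows from stationarity, two short estimates for the first proposal, and the pointwise inequality (5). Minorizing by the posterior is what allows (5) to be checked directly. The resulting rate is qualitative, and the argument says nothing about dimension-independent performance.

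## References

Cañizo, J. A. and Mischler, S. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650, 2021.

Hairer, M. and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117, 2011. arXiv:0810.2777.

Hairer, M., Stuart, A. M., and Vollmer, S. J. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Annals of Applied Probability*, 24:2455–2490, 2014.

Hasenpflug, M., Telezhnikov, V., and Rudolf, D. Reversibility of elliptical slice sampling revisited. *Bernoulli*, 2025. arXiv:2301.02426.

Marco, N. and Tokdar, S. T. Adaptive generalized elliptical slice sampling. arXiv:2605.21659, 2026.

Murray, I., Adams, R. P., and MacKay, D. J. C. Elliptical slice sampling. In *Proceedings of AISTATS*, 2010. arXiv:1001.0175.

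Natarovskii, V., Rudolf, D., and Sprungk, B. Geometric convergence of elliptical slice sampling. In *Proceedings of ICML*, 2021. arXiv:2105.03308.

Neal, R. M. Slice sampling. *Annals of Statistics*, 31:705–767, 2003.

---

# Supplementary Material

## A. Stationarity of the Posterior

Property (3) is due to Murray et al. (2010), and Hasenpflug et al. (2025) give a detailed treatment for lower semicontinuous $\varrho$. Since Assumption 2.1 includes no continuity, we write out the path reversal argument of Neal (2003) and Murray et al. (2010) for measurable $\varrho$.

Regard angles as points of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with arc length $|\cdot|$. For $S\subseteq\mathbb T$, shrinkage started at $\varphi\in S$ works as follows. Put $I_0:=\mathbb T$. At stage $j\ge1$, draw $u_j$ uniformly from $I_{j-1}$ and return it if $u_j\in S$. Otherwise let $I_j$ be the component of $\mathbb T\setminus\{u_1,\dots,u_j\}$ containing $\varphi$, and continue. The returned angle has the sub-probability density

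$$
k_S(\varphi,\theta)=\mathbf 1_S(\theta)\sum_{n\ge0}\int_{(\mathbb T\setminus S)^n}\frac{\mathbf 1_{I_n}(\theta)}{|I_n|}\prod_{j=1}^n\frac{\mathbf 1_{I_{j-1}}(u_j)}{|I_{j-1}|}\,\mathrm du_1\cdots\mathrm du_n .
$$

Set $k_S(\varphi,\cdot):=0$ for $\varphi\notin S$.

For fixed $u_1,\dots,u_n$, the condition $\theta\in I_n$ says that $\varphi$ and $\theta$ lie in the same component of $\mathbb T\setminus\{u_1,\dots,u_n\}$. In that case both starting points produce the same arcs $I_0,\dots,I_n$. Hence $k_S$ is symmetric, and rotating the circle gives

$$
k_S(0,\theta)=k_S(\theta,0)=k_{S-\theta}(0,-\theta). \tag{8}
$$

Given $W=w$ and $T=t$, Algorithm 1 is this procedure with $\varphi=0$ and

$$
S=S(x,w,t):=\{\theta:p(x,w,\theta)\in G_t\}.
$$

Here $0\in S$ exactly when $t\le\varrho(x)$. The factor $\varrho(x)$ in $\mu$ cancels the density $1/\varrho(x)$ of $T$. So the terminating runs contribute to $\int_AE(x,A')\,\mu(\mathrm dx)$ the amount

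$$
\frac1Z\int_0^\infty\!\!\int_{\mathbb T}\iint\mathbf 1_A(x)\,\mathbf 1_{A'}(p(x,w,\theta))\,k_{S(x,w,t)}(0,\theta)\,\mu_0(\mathrm dx)\,\mu_0(\mathrm dw)\,\mathrm d\theta\,\mathrm dt. \tag{9}
$$

Substitute

$$
x'=\cos(\theta)x+\sin(\theta)w,\qquad w'=-\sin(\theta)x+\cos(\theta)w,\qquad\theta'=-\theta .
$$

This preserves $\mu_0\otimes\mu_0\otimes\mathrm d\theta$, because rotating a pair of independent $\mathcal N(0,C)$ vectors does not change its law. From $p(x',w',\psi)=p(x,w,\theta+\psi)$ we get

$$
x=p(x',w',\theta'),\qquad S(x',w',t)=S(x,w,t)-\theta .
$$

By (8), the substitution turns (9) into the same expression with $A$ and $A'$ exchanged.

The remaining runs contribute $\int_{A\cap A'}\mathbb P(\text{the loop from }x\text{ never ends})\,\mu(\mathrm dx)$, which is also symmetric in $A$ and $A'$. Thus $E$ is reversible with respect to $\mu$. Taking $A=\mathbb R^d$ gives $\int E(x,A')\,\mu(\mathrm dx)=\mu(A')$, and (3) follows. ∎
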